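# THE WORST-CASE ACCURACY OF GREEN'S FUNCTIONS COMPUTED FROM REAL FACTORIZATIONS AND BOUNDEDLY MANY SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_{\mathrm R}$ be real symmetric, possibly indefinite, and let $A_{\mathrm I}$ be real symmetric positive definite. We study randomized methods that approximate the normalized Green's function $B^{\mathrm T}(A_{\mathrm R}+\mathrm iA_{\mathrm I})^{-1}B$ in exact arithmetic. They access $A_{\mathrm R}$ only through $K$ operations, each a product or a solve with one of $q$ real matrices $A_{\mathrm R}+\gamma A_{\mathrm I}$. One solve per factorization and right-hand side gives root mean square error $1/(2\sqrt q+2)$, regardless of dimension and conditioning. We construct examples showing that, in the worst case over all dimensions, no fixed number of further operations improves this for $q=1$ or improves its leading constant as $q\to\infty$. On these examples a factorization reveals no more than one Cauchy sample per right-hand side, up to an arbitrarily small error. For one right-hand side and pencil eigenvalues in $[-\kappa,\kappa]$, $\kappa\ge1$, the optimal number of operations for error $\varepsilon\le1/4$ is of order $\kappa\log(1+1/(\kappa\varepsilon^2))$.

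*Keywords:* complex symmetric matrices; real-valued methods; Green's function; randomized algorithms; lower bounds

*MSC 2020:* 65F10, 65C05, 65Y20

## 1. Introduction

The subject of this paper is the complex symmetric system
$$(A_{\mathrm R}+\mathrm iA_{\mathrm I})Z=B \tag{1.1}$$
and its Green's function $G:=B^{\mathrm T}Z$. The matrices $A_{\mathrm R},A_{\mathrm I}\in\mathbb R^{n\times n}$ are symmetric, $A_{\mathrm I}$ is positive definite, and $B\in\mathbb R^{n\times s}$ is normalized by $B^{\mathrm T}A_{\mathrm I}^{-1}B=I_s$. In electronic structure calculations and stochastic eigenvalue counting, $G$ is often the only quantity needed.

Real-valued methods replace the complex factorization by a factorization of $A_{\mathrm R}+\gamma A_{\mathrm I}$ with $\gamma\in\mathbb R$. For positive definite $A_{\mathrm R}$, Axelsson and Kucherov [3] obtained a preconditioned condition number of at most 2. Hence one real factorization gives any prescribed accuracy after a number of iterations independent of the matrices.

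Futamura, Yano, Imakura and Sakurai [8] extended this approach to indefinite $A_{\mathrm R}$ by a block conjugate gradient method. Their convergence bound depends on the spectrum and on $\gamma$, and it improves with $s$. They also suggested a minimal residual variant. We ask how much of the matrix-independent guarantee of [3] can be recovered by a better iteration, a larger block, or several real shifts.

Real shifts are also used in rational filters for eigenproblems [2]. Krylov methods for bilinear forms are given in [7], [12], and their convergence again depends on the matrix. Lower bounds for randomized methods were developed in [5], [6], [14], [4]. In particular, Dereziński, Epperly and Meyer [6] proved that a linear system with condition number $\kappa$ requires $\Omega(\kappa\log(1/\varepsilon))$ matrix-vector products. These bounds do not cover solves, whose poles may be placed adaptively inside the spectral interval.

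Let $e_s(q,K,\kappa)$ be the best worst-case root mean square error in $G$, per right-hand side, with $q$ real factorizations, $K$ operations, and pencil eigenvalues in $[-\kappa,\kappa]$. Section 2 gives the precise definition. The trivial bound is $1/2$. For every $s$ and every finite $K\ge qs$ we prove
$$\frac1{2(\sqrt{q+1}+\sqrt2)}\le e_s(q,K,\infty)\le\frac1{2(\sqrt q+1)},\qquad e_s(1,K,\infty)=\frac14. \tag{1.2}$$
Thus a matrix-independent guarantee exists, and it is governed by the number of factorizations. For $s=1$ we also show that iterating improves on the order $q^{-1/2}$ only after order $\kappa$ operations. To our knowledge, neither side of (1.2) was known.

The upper bound uses the classical fact that rational self-maps of the upper half-plane which are real on the axis preserve Cauchy laws [13], [10]. See [1] for its role in spectral theory and [11] for Cauchy parameter estimation. Our treatment of arbitrary query vectors adapts the random rotation arguments of [5], [6], [14]. Perturbations invisible to a method are standard in information-based complexity [16]. Imposing zeros on the circle by factors close to 1 goes back to Halász; see [15].

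Section 2 defines the class of methods and gives the method attaining the upper bound. Section 3 reduces general methods to rational moments. In Section 4 we construct the extremal examples and prove (1.2). Section 5 treats finite $\kappa$, and Section 6 concludes.

## 2. Real-valued formulation and an unbiased one-step method

A *$(q,K)$-method* knows $B$ and $A_{\mathrm I}$ and performs at most $K$ operations. Each operation applies $A_{\mathrm R}$ or $(A_{\mathrm R}+\gamma A_{\mathrm I})^{-1}$ to a real vector, and at most $q$ distinct shifts $\gamma\in\mathbb R$ may occur. A singular shift is merely reported as singular. Vectors and shifts may depend measurably on earlier answers and on random numbers. All other computation is free. For example, $k$ iterations of [8, Algorithm 4] form a $(1,3s(k+1))$-method.

Define
$$e_s(q,K,\kappa):=\sup_n\ \inf_{\text{methods}}\ \sup_{A_{\mathrm R},A_{\mathrm I},B}\Big(\frac1s\,\mathbb E\|\widehat G-G\|_{\mathrm F}^2\Big)^{1/2},$$
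where $\widehat G$ is the output and the eigenvalues of $A_{\mathrm I}^{-1}A_{\mathrm R}$ lie in $[-\kappa,\kappa]$. Since $\|B^{\mathrm T}\widehat Z-G\|_{\mathrm F}\le\|A_{\mathrm I}^{1/2}(\widehat Z-Z)\|_{\mathrm F}$, our lower bounds also apply to the $A_{\mathrm I}$-norm error of approximate solutions of (1.1).

A congruence with $A_{\mathrm I}^{-1/2}$ lets us assume in all proofs that $A_{\mathrm I}=I$ and $B^{\mathrm T}B=I$. We then write $A$ for $A_{\mathrm R}$. The matrix
$$W:=I-2\mathrm iG=B^{\mathrm T}(A-\mathrm iI)(A+\mathrm iI)^{-1}B$$
satisfies $\|W\|_2\le1$.

For $|w|\le1$, let $P_w$ be the law on the unit circle whose $k$th moment is $w^k$ for all $k\ge0$. This is the wrapped Cauchy law. For $|w|<1$ it has density $(1-|w|^2)/|\xi-w|^2$ relative to the uniform law. It is then the law of $\varphi_w(\omega):=(\omega+w)/(1+\bar w\omega)$ with $\omega$ uniform.

For a real shift $\gamma$, put
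$$X_\gamma:=(A_{\mathrm R}+\gamma A_{\mathrm I})^{-1}B,\quad Z_\gamma:=X_\gamma\big(I+(\mathrm i-\gamma)B^{\mathrm T}X_\gamma\big)^{-1},\quad W_\gamma:=I-2\mathrm iB^{\mathrm T}Z_\gamma. \tag{2.1}$$
The small inverse exists because $B^{\mathrm T}X_\gamma$ has real eigenvalues.

**Proposition 2.1.** *Let $\gamma$ have density $1/(\pi(1+\gamma^2))$, and let $R_\gamma:=B-(A_{\mathrm R}+\mathrm iA_{\mathrm I})Z_\gamma$. Then*
$$\mathbb EZ_\gamma=Z,\qquad \mathbb E\,R_\gamma R_\gamma^{\mathrm H}\preceq A_{\mathrm I}.$$
*Moreover, $W_\gamma$ is almost surely unitary, and for $s=1$ its law is $P_W$.*

*Proof.* Choose coordinates with $B=(I_s,0)^{\mathrm T}$ and partition $A$ accordingly. By (2.1),
$$\begin{pmatrix}A_{11}+\mathrm iI&A_{21}^{\mathrm T}\\A_{21}&A_{22}+\gamma I\end{pmatrix}Z_\gamma=B. \tag{2.2}$$
Put $Y:=A_{21}(A_{11}+\mathrm iI)^{-1}$ and $H:=A_{22}-YA_{21}^{\mathrm T}$, so that $H-H^{\mathrm H}=2\mathrm iYY^{\mathrm H}$. The lower block of $Z_\gamma$ is $V=-(H+\gamma I)^{-1}Y$, and the upper block is $(A_{11}+\mathrm iI)^{-1}(I-A_{21}^{\mathrm T}V)$.

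An eigenvector of $H$ with a real eigenvalue is annihilated by $Y^{\mathrm H}$ and is therefore an eigenvector of $H^{\mathrm H}$. The orthogonal complement $\mathcal S$ of all such vectors reduces $H$ and contains the range of $Y$. On $\mathcal S$, the spectrum of $H$ lies in the open upper half-plane. Hence $Z_\gamma$ is a rational function bounded for $\operatorname{Im}\gamma\ge0$. Poisson's formula and (2.2) give $\mathbb EZ_\gamma=Z_{\mathrm i}=Z$.

By (2.2), the blocks of $R_\gamma$ are $0$ and $(\gamma-\mathrm i)V$. On $\mathcal S$,
$$\mathbb E\,(1+\gamma^2)VV^{\mathrm H}=\frac1{2\pi\mathrm i}\int_{\mathbb R}\big[(H^{\mathrm H}+\gamma I)^{-1}-(H+\gamma I)^{-1}\big]\,\mathrm d\gamma=I.$$
Thus $\mathbb ER_\gamma R_\gamma^{\mathrm H}$ is an orthogonal projector.

Finally, $B^{\mathrm T}Z_\gamma=(S+\mathrm iI)^{-1}$ with the real symmetric matrix $S=A_{11}-A_{21}^{\mathrm T}(A_{22}+\gamma I)^{-1}A_{21}$. So $W_\gamma=(S-\mathrm iI)(S+\mathrm iI)^{-1}$ is unitary. For $s=1$, Poisson's formula gives $\mathbb EW_\gamma^k=W^k$ for all $k\ge0$. □

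**Algorithm 1.** Real-valued approximation of $G$.

1. Draw independent standard Cauchy shifts $\gamma_1,\dots,\gamma_q$.
2. Compute $W_{\gamma_1},\dots,W_{\gamma_q}$ by (2.1).
3. Set $\widehat W=(q+\sqrt q)^{-1}\sum_kW_{\gamma_k}$ and $\widehat G=(I-\widehat W)/(2\mathrm i)$.

This is a $(q,qs)$-method. Its normalization is that of the Hodges–Lehmann estimator of a binomial mean. With $x=\|W\|_{\mathrm F}^2/s$, variance and squared bias add up to
$$\frac1s\mathbb E\|\widehat W-W\|_{\mathrm F}^2=\frac{1-x}{(\sqrt q+1)^2}+\frac{x}{(\sqrt q+1)^2}=\frac1{(\sqrt q+1)^2}. \tag{2.3}$$
This proves the upper bound in (1.2).

The same solves approximate every linear functional of $Z$. By Proposition 2.1, the mean $\widehat Z$ of the $Z_{\gamma_k}$ satisfies $\mathbb E\|v^{\mathrm T}(\widehat Z-Z)\|_2^2\le v^{\mathrm T}A_{\mathrm I}^{-1}v/q$ for each $v\in\mathbb R^n$.

## 3. Reduction to rational moments

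Here we construct matrices on which arbitrary vectors reveal little beyond certain moments. Distances between laws are measured in total variation.

Fix distinct real numbers $\lambda_1,\dots,\lambda_m$ and an integer $N\ge2K+2$. For a probability vector $p\in\mathbb R^m$, put
$$D:=\operatorname{diag}(\lambda_j)\otimes I_N,\qquad g_0:=(\sqrt{p_j})_j\otimes e_1,\qquad A_p:=U^{\mathrm T}DU.$$
Here $b$ is a fixed unit vector and $U$ is Haar orthogonal subject to $Ub=g_0$. Then
$$b^{\mathrm T}r(A_p)b=\mu_p(r):=\sum_jp_jr(\lambda_j).$$
The spectrum does not depend on $p$, so we may assume that singular shifts are never used.

We denote a product with $A_p$ by the shift $\infty$. Given $\gamma_1,\dots,\gamma_k$, let
$$Q_k(\lambda):=\prod_{l\le k,\ \gamma_l\ne\infty}(\lambda+\gamma_l),\qquad \mathcal R_k^d:=\{P/Q_k^d:\ P\in\mathbb R[\lambda],\ \deg P\le dk\}.$$
These spaces increase with $k$ and $d$. A *moment method* adaptively chooses $\gamma_1,\dots,\gamma_K$, with at most $q$ distinct finite values. After its $k$th choice it learns $\mu_p(r)$ for all $r\in\mathcal R_k^4$. It may be randomized.

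**Lemma 3.1.** *For each $(q,K)$-method there is a moment method such that, for every $p$, the output law of the latter is within $K\sqrt{m/N}$ of the output law of the former on $(A_p,b)$. For a direct sum of $s$ independently rotated problems, with the moments of all summands revealed at common shifts, the bound is $K\sqrt{sm/N}$.*

*Proof.* Conditioned on its restriction to a subspace $\mathcal V$, a Haar matrix is a uniform isometry from $\mathcal V^\perp$ onto $(U\mathcal V)^\perp$; see [14, Lemma 3]. We can therefore generate $U$ during the run. Start with $\mathcal V=\operatorname{span}\{b\}$ and independent standard Gaussian vectors $g_1,\dots,g_K$. The $k$th operation, on a vector $v$, is answered in two steps.

1. If $v\notin\mathcal V$, map its normalized component orthogonal to $\mathcal V$ to the normalized component of $g_k$ orthogonal to $U\mathcal V$. Enlarge $\mathcal V$ accordingly.
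2. Form $y=(D+\gamma_kI)^{-1}Uv$ or $y=DUv$. If $y\notin U\mathcal V$, take a uniform unit vector in $\mathcal V^\perp$ as the preimage of its normalized component orthogonal to $U\mathcal V$, and enlarge $\mathcal V$. Return $U^{\mathrm T}y$.

By induction, the vectors of $U\mathcal V$ have the form $\sum_{a\le k}r_a(D)g_a$ with $r_a\in\mathcal R_k^1$. If they are stored in this symbolic form, only their inner products are needed. Hence operation $k$ uses $g_0,\dots,g_K$ only through the sums $\sum_jr(\lambda_j)\Gamma_j$, $r\in\mathcal R_k^2$. Here $\Gamma_j$ is the Gram matrix of the $j$th blocks:
$$\Gamma_j=\begin{pmatrix}p_j&\sqrt{p_j}\,x_j^{\mathrm T}\\ \sqrt{p_j}\,x_j&x_jx_j^{\mathrm T}+S_j\end{pmatrix}.$$
The $x_j\in\mathbb R^K$ are standard Gaussian, the $S_j$ are Wishart with $N-1$ degrees of freedom, and all are independent.

Replace $x_jx_j^{\mathrm T}+S_j$ by a Wishart matrix $S_j'$ with $N$ degrees of freedom, independent of $x_j$. Use an arbitrary output if the procedure becomes undefined. The relative entropy of the old pair with respect to the new one is the mutual information $h(N)-h(N-1)$, where $h(\nu)$ is the differential entropy of the Wishart law.

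Let $\ell(\nu)=\log(2^{\nu K/2}\Gamma_K(\nu/2))$, with $\Gamma_K$ the multivariate gamma function. Then
$$h(\nu)=\ell(\nu)-(\nu-K-1)\ell'(\nu)+\nu K/2.$$
Since $(\log\Gamma)''(x)\ge1/x$, we have $\ell''(\nu)\ge K/(2\nu)$. Thus $h'(\nu)\le K(K+1)/(2\nu)$ for $\nu\ge K+1$. By Pinsker's inequality, the $m$ replacements change the output law by at most
$$\sqrt{mK(K+1)/(4(N-1))}\le K\sqrt{m/N}.$$

A moment method can simulate the modified procedure exactly. It knows the upper left entries of the required sums and draws the $S_j'$ itself. The remaining entries $\sum_jr(\lambda_j)\sqrt{p_j}x_j$ form a centered Gaussian process in $r$ with covariance $\mu_p(r\tilde r)I_K$. For $r,\tilde r\in\mathcal R_k^2$ we have $r\tilde r\in\mathcal R_k^4$. Each shift depends on this process only through values already generated. The new values can therefore be drawn from their Gaussian conditional law, which the known moments determine.

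An operation on a direct sum is one operation with the same shift on each summand. The same argument applies with $sm$ replacements. □

## 4. Accuracy limit for a fixed number of operations

We now show that the samples produced by Algorithm 1 can contain essentially all the information available to any method.

For $0<\sigma<1$ define
$$\chi_\sigma(z):=\frac{\sigma(1-z)}{1-\sigma z}=1-\frac{1-\sigma}{1-\sigma z}.$$
Direct calculation gives
$$|\chi_\sigma(z)|\le1,\qquad |\chi_\sigma'(z)|\le\frac{1-\sigma}{|1-\sigma z|^2}\qquad(|z|\le1), \tag{4.1}$$
$$|\chi_\sigma(z)|^2\le1-|1-\chi_\sigma(z)|^2,\qquad |1-xz|\ge\tfrac12|1-z|\qquad(|z|=1,\ 0\le x\le1). \tag{4.2}$$

In this section we use the variable $z=(\lambda+\mathrm i)/(\lambda-\mathrm i)$, and $\|\cdot\|_\infty$ is the maximum norm on the unit disc. Let $\lambda_1,\dots,\lambda_m$ correspond to the roots $z_j$ of $z^m=-1$. They are real, take both signs, and give $W=\sum_jp_j\bar z_j$.

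Put $\zeta_0=1$, which corresponds to $\lambda=\infty$. Let $\zeta_1,\dots,\zeta_q$ correspond to the poles $-\gamma$ of the distinct finite shifts, in order of first use. Consider the vectors $(r(\lambda_j))_j$, where $r$ is a real rational function whose poles correspond to points among $\zeta_0,\dots,\zeta_k$ and have order at most $4K$. Let $\Pi_k$ be the orthogonal projector onto this subspace of $\mathbb R^m$, and let $\Pi_{-1}$ project onto the constants. Write $[F]:=(\operatorname{Re}F(z_j))_j$.

**Lemma 4.1.** *Let $d=4K(q+1)$ and $m\ge8d$. If $F$ is a polynomial of degree at most $m/2$ with $F(0)=0$, then*
$$\|\Pi_k[F]\|_2\le C\Big(\max_{0\le l\le k}|F(\zeta_l)|+m^{-1/2}\|F'\|_\infty\Big),$$
*where $C$ depends only on $d$.*

*Proof.* Put $M=\lfloor m/(4d)\rfloor$ and
$$u_l(z)=\frac1M\sum_{a=1}^M(\bar\zeta_lz)^a,\qquad h=F\prod_{l=0}^k(1-u_l)^{4K}.$$
Each admissible $r$ is finite at $z=0$ and $z=\infty$. So $hr$ is a polynomial of degree less than $m$ that vanishes at 0, and its sum over the $z_j$ is zero. As $r(\lambda_j)$ is real, $\Pi_k[h]=0$. Therefore $\|\Pi_k[F]\|_2\le\|[F-h]\|_2$.

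On the circle, $|u_l|\le1$ and $|z-\zeta_l||u_l|\le2/M$. Expanding the product telescopically gives
$$|F-h|\le2^d\sum_l|Fu_l|\le2^d\sum_l\Big(|F(\zeta_l)||u_l|+\frac2M\|F'\|_\infty\Big).$$
The claim follows from $\sum_j|u_l(z_j)|^2=m/M\le8d$. □

**Theorem 4.1.** *Let $q,K,s\ge1$ and $0<\eta<1$. There are $n$ and a matrix $B\in\mathbb R^{n\times s}$ with orthonormal columns with the following property. For each $w\in\mathbb C^s$ with $\max_l|w_l|\le1-\eta$, there is a random symmetric indefinite matrix $A_{\mathrm R}$ such that, with $A_{\mathrm I}=I$:*

(a) *its eigenvalues and their multiplicities are nonrandom and independent of $w$;*

(b) *$\|W-\operatorname{diag}(w)\|_2\le\eta$ with probability at least $1-\eta$;*

(c) *for every $(q,K)$-method there is a randomized estimator, using only $q$ independent samples from each $P_{w_l}$, whose output law is within $\eta$ of that of the method for all these $w$.*

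*Proof.* First let $s=1$. Fix an integer $T\ge2^{q+2}/\eta$ and put $\alpha=1-\eta/2$. Let $L$ be a large integer and $m=L^{8T+8}$. Constants $C$ may depend on $q,K,s,\eta$, but not on $L$, $w$ or the method.

*The example.* Draw $t$ uniformly from $\{1,\dots,T\}$ and put $J=L^{4t}$. Divide the circle into $J$ equal arcs with a uniformly random rotation. Give each arc $\nu$ an independent uniform phase $\omega_\nu$. Let $\beta_\nu$ be the Fejér mean of degree $JL^2-1$ of its indicator function. Since $\beta_\nu\ge0$ and $\sum\beta_\nu=1$, the function
$$\Theta(z):=z^{JL^2}\sum_\nu\omega_\nu\beta_\nu(z)$$
is a polynomial with $\Theta(0)=0$ and $\|\Theta\|_\infty\le1$. Bernstein's inequality gives $\|\Theta'\|_\infty\le2JL^2$. If $\zeta$ lies in arc $\nu$, at angular distance at least $1/(JL)$ from its ends, the tail bound for the Fejér kernel gives
$$|\Theta(\zeta)-\zeta^{JL^2}\omega_\nu|\le C/L. \tag{4.3}$$

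With $\sigma=1-1/(JL)$, define
$$f:=\alpha\chi_\sigma\cdot(\varphi_w\circ\Theta),\qquad \widetilde F:=\frac{1+zf}{1-zf}.$$
Then $f(0)=\alpha\sigma w$, $f(1)=0$, $\operatorname{Re}\widetilde F\ge\eta/4$, and $\|f'\|_\infty+\|\widetilde F'\|_\infty\le CJL^2$.

Let $F$ be the Fejér mean of $\widetilde F$ of degree $\lfloor m/2\rfloor$. It satisfies $\operatorname{Re}F\ge\eta/4$ and $\|F'\|_\infty\le\|\widetilde F'\|_\infty$. For large $L$,
$$\|F-\widetilde F\|_\infty\le C\|\widetilde F'\|_\infty\frac{\log m}m\le\frac1L,$$
and $F$ belongs to the compact set of polynomials
$$\mathcal P:=\{F:\ \deg F\le m/2,\ F(0)=1,\ \|F'\|_\infty\le\sqrt m/L\}.$$
This set depends on neither $t$ nor $w$.

Let $g$ be a standard Gaussian vector in the orthogonal complement of the constants in $\mathbb R^m$, and set
$$mp:=[F]+L^{-1/2}g. \tag{4.4}$$
The entries of $p$ sum to 1. The probability that one is negative is at most $m\exp(-\eta^2L/32)$, which tends to zero. In that event replace $p$ by the uniform vector.

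Our example is $A_p$, so (a) holds. Apart from the exceptional event,
$$W=\tfrac12F'(0)+L^{-1/2}m^{-1}\sum_jg_j\bar z_j.$$
This tends to $\alpha w$ in probability, uniformly in $w$, and (b) follows.

*The first run.* By Lemma 3.1, with $N$ chosen last, it suffices to prove (c) for moment methods with an error smaller than $\eta$. We may assume that exactly $q$ finite shifts are used and that $\Pi_kp$ is revealed as soon as $\zeta_k$ is chosen. Extend the method arbitrarily to data that do not come from a probability vector. At a cost tending to zero, we may use (4.4) without the replacement.

Given $F$ and the past, the new datum at stage $k=0,\dots,q$ is then Gaussian, with
$$\text{mean }(\Pi_k-\Pi_{k-1})[F],\qquad\text{covariance }L^{-1}(\Pi_k-\Pi_{k-1}). \tag{4.5}$$
Call this run I.

*The second run.* Put $y_0=0$. For $k\ge1$, let $\delta_k$ be the angular distance from $\zeta_k$ to a nearest earlier point $\zeta_l$, $0\le l<k$. Let $\nu$ be the arc containing $\zeta_k$, and set
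$$y_k:=\begin{cases}y_l,&\delta_k\le1/(JL^3),\\ \alpha\varphi_w(\zeta_k^{JL^2}\omega_\nu),&\text{otherwise.}\end{cases} \tag{4.6}$$
Choose measurably $F_k\in\mathcal P$ minimizing
$$\max_{0\le l\le k}\Big|F_k(\zeta_l)-\frac{1+\zeta_ly_l}{1-\zeta_ly_l}\Big|.$$
Run II uses $F_k$ in place of $F$ in (4.5). Call a stage $k\ge1$ *bad* if $1/(JL^3)<\delta_k\le2\pi/J$, or if $\zeta_k$ is within $1/(JL)$ of the end of an arc.

Suppose that no stage up to $k$ is bad. Then $|f(\zeta_l)-y_l|\le C/L$ for all $l\le k$, by induction. In the first case of (4.6) this follows from $\|f'\|_\infty\le CJL^2$. In the second it follows from (4.3) and $|1-\chi_\sigma(\zeta_l)|\le C/L$, which holds because $\zeta_l$ is more than $2\pi/J$ away from $\zeta_0$.

Since $F$ is itself a candidate in the minimization, $|F-F_k|\le C/L$ at $\zeta_0,\dots,\zeta_k$. Lemma 4.1 gives $\|\Pi_k[F-F_k]\|_2\le C/L$. The two Gaussian laws at stage $k$ are therefore within $CL^{-1/2}$. Coupling stage by stage, runs I and II are within $CL^{-1/2}$ plus the probability of a bad stage in run II.

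*The third run.* Run III is run II with the second value in (4.6) replaced by $\alpha\xi_k$, where $\xi_1,\dots,\xi_q$ are independent samples from $P_w$. It depends on $w$ only through these samples, and it is our estimator.

Before the first bad stage of run II, the second case of (4.6) occurs only in an arc containing no earlier point. The phase of that arc is independent of the past. Thus runs II and III have the same law up to their first bad stage.

It remains to bound the probability of a bad stage in run III. Its points are independent of the rotation of the arcs, so the ends of arcs contribute at most $q/(\pi L)$.

Next fix the samples, the Gaussian noise and the random numbers of the method, and let $t$ vary. Then $\delta_k$ depends on $t$ only through the cases taken in (4.6) at earlier stages. So fewer than $2^q$ distances occur over all $k$ and $t$. For $L\ge7$, the intervals $(L^{-4t-3},2\pi L^{-4t}]$ are disjoint. Hence at most $2^q$ values of $t$ produce a bad distance, which has probability at most $\eta/4$.

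Runs I and III are therefore within $\eta/2+CL^{-1/2}$. Taking $L$ and then $N$ large proves (c).

For $s>1$, take the direct sum of the examples for $w_1,\dots,w_s$. Use the same $t$ and the same arcs, but independent phases, noise and orthogonal matrices. The cases in (4.6) and the bad stages are common to all summands. The remaining errors grow by a factor of at most $s$. □

**Theorem 4.2.** *The relations (1.2) hold for all $q,s\ge1$ and all finite $K\ge qs$.*

*Proof.* The upper bounds follow from (2.3).

Take a prior on the open unit disc, and let $\beta$ be its Bayes risk $\inf\mathbb E|\widehat w-w|^2$ for $q$ samples from $P_w$. Draw $w_1,\dots,w_s$ independently from this prior. We may project the diagonal entries of $\widehat W=I-2\mathrm i\widehat G$ onto the closed disc, so their errors are bounded. Applying Theorem 4.1 and letting $\eta\to0$ gives
$$4e_s(q,K,\infty)^2\ge\beta.$$

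For $q=1$, put mass $1/2$ at 0 and spread mass $1/2$ uniformly on $|w|=r$. The sample $\xi$ is then uniform, and $\mathbb E(w\mid\xi)=r^2\xi/2$. Hence $\beta=r^2/2-r^4/4$, which tends to $1/4$ as $r\to1$.

For general $q$ we use the van Trees inequality [9]. For a regular model and a $C^1$ prior density $\pi_0$ vanishing at the boundary, it states that each real coordinate $u$ of the parameter satisfies
$$\mathbb E(\widehat u-u)^2\ge\big(\mathbb E\mathcal I_u+\mathbb E(\partial_u\log\pi_0)^2\big)^{-1},$$
where $\mathcal I_u$ is the Fisher information of the data.

Here $\mathcal I_u=2q/(1-|w|^2)^2$, by calculation at $w=0$ and Möbius invariance. For $\pi_0\propto(1-|w|^2)^a$ with $a>1$, the two expectations are $2q(a+1)/(a-1)$ and $2a(a+1)/(a-1)$. Adding the bounds for the two coordinates gives
$$\beta\ge\frac{a-1}{(a+1)(q+a)}.$$
At $a=1+\sqrt{2(q+1)}$, this equals $(\sqrt{q+1}+\sqrt2)^{-2}$. □

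In particular, for every block size and every fixed iteration count, the method of [8] has worst-case error at least $1/4$. The same holds for any minimal residual variant and any rule for choosing $\gamma$ within our model. By part (a) of Theorem 4.1, supplying the inertia, or even all the eigenvalues, does not help.

## 5. Dependence on the spectral interval

The examples of Section 4 give sharp constants but have enormous norm and order. We now give a quantitative construction for $s=1$. In this section $c,C>0$ denote absolute constants. For $\kappa\ge1$, put
$$\varrho:=\frac{\sqrt{1+\kappa^2}-1}{\kappa},\qquad\lambda(z):=\frac\kappa2\Big(z+\frac1z\Big).$$
Then $2\varrho/(1-\varrho^2)=\kappa$, $\lambda(\mathrm i\varrho)=-\mathrm i$, and $\mathrm e^{-1/\kappa}\le\varrho\le1-1/(2\kappa)$.

**Lemma 5.1.** *Let $t_1,\dots,t_m\in[0,1]$ be distinct and let $\Lambda\ge1$. There is a random $y\in[-1,1]^m$ with the following property. Suppose a randomized procedure estimates a complex linear functional $\ell(y)$ from boundedly many adaptively chosen real linear functionals. Suppose also that every possible sequence of these functionals annihilates some $\psi\in\mathbb R^m$ with*
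$$|\psi_j|\le1,\qquad|\psi_j-\psi_k|\le\Lambda|t_j-t_k|,\qquad|\ell(\psi)|\ge\Delta.$$
*Then its mean square error is at least $c\Delta^2/\Lambda$.*

*Proof.* After moving the $t_j$ slightly and increasing $\Lambda$ by a factor of at most 4, we may assume that the $t_j$ are dyadic and $\Lambda$ is a power of 2.

Let $\phi_{l,a}$ be the hierarchical hat functions of height 1. Level 0 is the nodal basis for mesh size $1/\Lambda$. Level $l\ge1$ consists of the hats at the new nodes for mesh size $2^{-l}/\Lambda$. Stop when all $t_j$ are nodes. Level $l$ has at most $2^{l+1}\Lambda$ functions, whose sum is at most 1. Define
$$y_j=\frac17\sum_{l,a}2^{-l/4}x_{l,a}\phi_{l,a}(t_j),$$
where the $x_{l,a}$ are independent with density $\mathrm e^{-V(x)}\propto(1-x^2)^3$ on $(-1,1)$. Then $|y_j|\le1$.

Fix the random numbers of the procedure and condition on its answers. By induction over the queries, the conditional density of $x$ is proportional to $\mathrm e^{-\Phi}$, with $\Phi=\sum V(x_{l,a})$, on the affine subspace defined by those answers.

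Interpolate the corresponding $\psi$ linearly and extend it by constants to $[0,1]$. Its hierarchical coefficients at level $l$ are at most $2^{-l}$ in modulus. So $\psi$ is the image under $x\mapsto y$ of a vector $v$ with $|v_{l,a}|\le7\cdot2^{-3l/4}$, and $v$ is parallel to the affine subspace.

The density, extended by zero, is $C^2$ with compact support. Integration by parts along $v$ gives, for conditional expectations $\mathbb E'$,
$$\mathbb E'\big[(\ell(y)-\widehat\ell\,)\,\partial_v\Phi\big]=\ell(\psi),\qquad\mathbb E'(\partial_v\Phi)^2=\mathbb E'\partial_v^2\Phi.$$
As $V''\ge0$,
$$\partial_v^2\Phi\le\Psi:=49\sum_{l,a}2^{-3l/2}V''(x_{l,a}).$$
The function $\Psi$ does not involve $v$, and $\mathbb E\Psi\le C\Lambda$. Two applications of the Cauchy–Schwarz inequality yield $\Delta^2\le\mathbb E|\ell(y)-\widehat\ell\,|^2\,\mathbb E\Psi$. □

**Lemma 5.2.** *Let $1\le q\le K$. There is an integer $d\le CK^3q^2\kappa^2$ with the following property. For any shifts $\gamma_1,\dots,\gamma_K$ with at most $q$ distinct finite values, there is a real polynomial $h$ of degree at most $d$ such that:*

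(i) *for all $r\in\mathcal R_K^4$, the function $h(z)r(\lambda(z))$ is a polynomial of degree at most $d+4K$ that vanishes at $0$;*

(ii) *on the unit circle, $|h|\le C(1+\lambda^2)^{-2}$ and $|h'|\le C(q\kappa+K)(1+\lambda^2)^{-2}$;*

(iii) *$|h(\mathrm i\varrho)|\ge c\varrho^{4K}$.*

*Proof.* For finite $\gamma_k$, write
$$\lambda(z)+\gamma_k=\frac\kappa{2z}(z-a_k)(z-1/a_k).$$
Either $|a_k|=1$, in which case we call the shift *inner*, or we may take $a_k\in(-1,1)$ and call it *outer*. The shift $\infty$ is outer, with $a_k=0$. We build $h$ from several factors.

First let
$$H_0(z)=z(1-z^2)^2\Big(\frac{1-\varrho^2}{1+\varrho^2z^2}\Big)^4.$$
For $z=\mathrm e^{\mathrm i\theta}$ we have $|1+\varrho^2z^2|^2=(1-\varrho^2)^2(1+\lambda^2)$. Hence
$$|H_0|=\frac{4\sin^2\theta}{(1+\lambda^2)^2},\qquad|H_0'|\le\frac{C\kappa}{(1+\lambda^2)^2},\qquad|H_0(\mathrm i\varrho)|\ge c.$$

Next put $1-\sigma=(1-\varrho)/(8q)$ and let $H_1(z)=\prod\chi_\sigma(az)\chi_\sigma(\bar az)$, the product being over the distinct inner shifts. Then $|H_1|\le1$ and $|H_1(\mathrm i\varrho)|\ge(1-1/(8q))^{2q}\ge3/4$.

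At a point of the circle, associate with each factor $\chi$ the number $v=|1-\chi|^2\le1$, and let $S$ be the sum of these numbers. By (4.1) and (4.2), $|\chi|\le\mathrm e^{-v/2}$ and $|\chi'|\le v/(1-\sigma)$. Therefore, however the shifts cluster,
$$|H_1'|\le\frac{S\mathrm e^{(1-S)/2}}{1-\sigma}\le32q\kappa.$$

Now take the product over all outer shifts, with repetitions:
$$H_2(z)=\prod\Big(\frac{z-a_k}{1-a_kz}\Big)^4.$$
For $-1<a<1$,
$$\frac{1-a^2}{|1-a\mathrm e^{\mathrm i\theta}|^2}\le\frac1{|\sin\theta|},\qquad\Big|\frac{\mathrm i\varrho-a}{1-\mathrm ia\varrho}\Big|\ge\varrho.$$
So $|H_2|=1$ and $|H_2'|\le4K/|\sin\theta|$ on the circle, and $|H_2(\mathrm i\varrho)|\ge\varrho^{4K}$.

It follows that $h_0:=H_0H_1^2H_2$ satisfies (ii) and (iii). On the circle it also satisfies
$$|h_0(z)|\le C(q\kappa)^2|z-\zeta|^2(1+\lambda^2)^{-2} \tag{5.1}$$
whenever $\zeta=\pm1$ or $\zeta\in\{a_k,\bar a_k\}$ for an inner shift.

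To supply the remaining zeros, put $1-\tau=1/(32Kq\kappa)$ and
$$H_3(z)=\prod_{k=1}^K\big(\chi_\tau(a_kz)\chi_\tau(\bar a_kz)\big)^4.$$
Then $|H_3|\le1$ and $|H_3(\mathrm i\varrho)|\ge(1-1/(16K))^{8K}\ge1/2$. By (4.1) and (4.2), each of its $8K$ factors has derivative at most $4(1-\tau)/|z-\zeta|^2$ for some $\zeta$ covered by (5.1). Hence $|h_0H_3'|\le Cq\kappa(1+\lambda^2)^{-2}$, and $h_0H_3$ still satisfies (ii) and (iii).

The numerator of $H_3$ cancels the denominator of $H_2$. We may thus write $h_0H_3=P(z)/\prod_l(1-c_lz)$, with at most $20K$ numbers $c_l$. They satisfy $|c_l|\le\tau$ and are closed under conjugation. The real polynomial $P$ has degree at most $17K$ and is divisible by
$$z\prod_{\gamma_k=\infty}z^4\prod_{\gamma_k\ne\infty}(z-a_k)^4(z-1/a_k)^4. \tag{5.2}$$

Finally let $M=\lceil(1-\tau)^{-2}\rceil$ and
$$h=h_0H_3\prod_l\big(1-(c_lz)^M\big).$$
Since $20KM\tau^M\le1/4$, the last product is within $1/2$ of 1 on the disc and has derivative at most 1. Thus (ii) and (iii) persist. The function $h$ is a real polynomial multiple of $P$ of degree at most $d:=17K+20KM$. Property (i) follows from (5.2). □

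**Theorem 5.1.** *For $\kappa\ge1$ and $1\le q\le K$,*
$$\frac{c\,\varrho^{4K}}{\sqrt{q+K/\kappa}}\le e_1(q,K,\kappa)\le\frac{12\,\varrho^{2(K-q)}}{\sqrt q}. \tag{5.3}$$
*The lower bound holds with $A_{\mathrm I}=I$ and indefinite $A_{\mathrm R}$ of order bounded by a polynomial in $K$, $\kappa$ and $\varrho^{-K}$.*

*Proof.* For the lower bound, take $m=d+4K+\lceil C_1\kappa^2\rceil$ with a large absolute constant $C_1$. Put $\theta_j=\pi(j-\frac12)/m$, $\lambda_j=\kappa\cos\theta_j$, and
$$\varpi(\theta)=\frac\kappa{1+\kappa^2\cos^2\theta},\qquad t_j=\frac1\pi\int_0^{\theta_j}\varpi(\theta)\,\mathrm d\theta.$$
On $[0,\pi]$, the function $\varpi$ has mean less than 1 and variation at most $2\kappa$. Hence $t_j\in[0,1]$ and $m^{-1}\sum_j\varpi(\theta_j)\le2$.

Take $y$ from Lemma 5.1 with $\Lambda=q+K/\kappa$. Set $p_j=\varpi(\theta_j)(1+y_j)/(4m)$, and add the missing mass to $p_1$. Both $G$ and all moments are affine functions of $y$.

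For any sequence of shifts, take $h$ from Lemma 5.2 and put
$$\psi(\theta)=c_0(1+\kappa^2\cos^2\theta)\operatorname{Re}h(\mathrm e^{\mathrm i\theta}).$$
By (ii), $|\psi|\le1$ and $|\psi'|\le\Lambda\varpi/\pi$ for a small absolute constant $c_0$. So $\psi_j:=\psi(\theta_j)$ satisfies the first two conditions of Lemma 5.1.

The points $\mathrm e^{\pm\mathrm i\theta_j}$ are the roots of $z^{2m}=-1$. By (i),
$$\sum_j\operatorname{Re}h(\mathrm e^{\mathrm i\theta_j})\,r(\lambda_j)=0\qquad(r\in\mathcal R_K^4).$$
This includes $r=1$, so adding $\psi$ to $y$ leaves the missing mass unchanged. It changes $p_j$ by $c_0\kappa\operatorname{Re}h(\mathrm e^{\mathrm i\theta_j})/(4m)$ and changes no observed moment.

On the circle,
$$\frac1{\lambda(z)+\mathrm i}=\frac1{\mathrm i\sqrt{1+\kappa^2}}\sum_{a\in\mathbb Z}(\mathrm i\varrho)^{|a|}z^a.$$
After multiplication by $h$, the $2m$-point rule integrates the terms with $|a|<m$ exactly. The change in $G$ is therefore
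$$\frac{c_0\kappa}{4\mathrm i\sqrt{1+\kappa^2}}\big(h(\mathrm i\varrho)+O(\kappa\varrho^m)\big).$$
By (iii) and the choice of $m$, its modulus is at least $c\varrho^{4K}$. Lemma 5.1 gives mean square error at least $c\varrho^{8K}/\Lambda$ for moment methods.

We may project outputs onto the disc $|1-2\mathrm iG|\le1$, so squared errors are at most 1. Lemma 3.1 with $N=\lceil CmK^2\Lambda^2\varrho^{-16K}\rceil$ transfers half of the bound to all $(q,K)$-methods. The order of the matrix is $mN$.

For the upper bound, let $k$ be the largest even integer not exceeding $K-q$, and let $T_k$ be the Chebyshev polynomial. With $k$ products we obtain $x$ and
$$u=b-(A+\mathrm iI)x=\frac{T_k(A/\kappa)b}{T_k(-\mathrm i/\kappa)}.$$
Since $k$ is even, $u$ is real and $\|u\|_2\le2\varrho^k$. Moreover,
$$G=b^{\mathrm T}x+x^{\mathrm T}u+u^{\mathrm T}(A+\mathrm iI)^{-1}u.$$
If $u\ne0$, estimate the last term by applying Algorithm 1 to $u/\|u\|_2$. By (2.3), the error is at most $2\varrho^{2k}/\sqrt q\le12\varrho^{2(K-q)}/\sqrt q$. □

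**Corollary 5.1.** *Let $\kappa\ge1$ and $0<\varepsilon\le1/4$. The least $K\ge1$ with $e_1(K,K,\kappa)\le\varepsilon$ lies between two positive absolute multiples of*
$$\kappa\log\Big(1+\frac1{\kappa\varepsilon^2}\Big).$$

*Proof.* Put $x=K/\kappa$. The lower bound in (5.3) with $q=K$ gives $\mathrm e^{9x}-1\ge x\mathrm e^{8x}\ge c/(\kappa\varepsilon^2)$. This proves necessity.

If $\kappa\varepsilon^2\ge1$, use Algorithm 1 with $q=\lceil\varepsilon^{-2}\rceil$. Otherwise use the upper bound in (5.3) with $q=\lceil\kappa\rceil$ and $K=q+\lceil\kappa\log(12/(\varepsilon\sqrt\kappa))\rceil$. □

For $q\le K\le\kappa$, Theorem 5.1 shows that the optimal error has order $q^{-1/2}$, already on matrices of order polynomial in $\kappa$. More generally, error $\varepsilon$ requires
$$K\ge\frac\kappa5\log\frac c{\varepsilon\sqrt q}.$$
For bounded $q$ and small $\varepsilon$, this is the order $\kappa\log(1/\varepsilon)$ that Chebyshev iteration attains without any factorization. The dependence on $\kappa$ disappears when $q$ reaches order $\varepsilon^{-2}$.

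## 6. Conclusions

We have determined the matrix-independent accuracy available for the Green's function of (1.1) when real factorizations are used through a fixed number of solves and products. One factorization gives optimal worst-case root mean square error exactly $1/4$. With $q$ factorizations, the optimum is asymptotic to $1/(2\sqrt q)$. One solve per factorization and right-hand side attains both, so further iterations and larger blocks cannot improve them.

These are worst-case statements in exact arithmetic. They are consistent with the fast convergence observed in [8], and they do not cover algorithms that use the entries of the factors in other ways. Algorithm 1 establishes attainability and is not meant to compete with a complex factorization at high accuracy.

For bounded spectra and one right-hand side, the operation count is determined up to absolute constants. The exponents of $\varrho$ in (5.3) differ by a factor of about two when $K\gg q$, and we leave the exact exponent open.
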